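\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\observations}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\oD}{\overline{\Delta}}
\newcommand{\oJ}{\overline{J}}

\title{Simple Agent, Simple Proof:\\ A Pathwise Analysis of $Q$-Learning with Agent States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Van Roy and Zhou established a regret bound, valid in every environment, for an optimistic $Q$-learning agent that acts on a finite summary of its history. We give a short proof of their theorem, for the same agent with the same parameters. The proof has two parts. An induction places a floor under the agent's value estimates. A deterministic telescoping sum then turns any such floor into a lower bound on the reward actually collected. The only outside tools are the Bellman equation and one application of the Azuma--Hoeffding inequality. The resulting bound is also stronger. The coefficient of the distortion falls from three to one, which no agent can improve in general, and the term of fifth order in the reward averaging time disappears.
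\end{abstract}

\section{Introduction}

An agent in a complex environment cannot keep track of everything that determines its future. It has to act on a summary of its history, and that summary need not be Markovian. \citet{dong2022simple} showed that optimistic $Q$-learning remains efficient in this situation. Their regret bound depends on the size and quality of the summary, and on the time needed to evaluate a reference policy, but not on the complexity of the environment.

The agent takes a few lines to describe, but its analysis is long. It bounds the error of the value estimates from both sides, derives a discounted notion of regret, converts this to average reward, and finally joins epochs with different discount factors.

In this paper, we show that most of these steps can be avoided. The agent's estimates are averages of its own rewards, bonuses and estimates. They can therefore stay high only if the rewards are high, and it suffices to show that they do stay high. We first recall the setting.

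\subsection{Environments and Aleatoric States}

An environment consists of a finite action set $\actions$, a finite observation set $\observations$, and probabilities $\rho(o|h,a)$ of observing $o$ when action $a$ is taken after history $h$. The environment is fixed throughout, and all expectations are conditional on it. We count time from one, so that $H_1$ is empty and $H_{t+1}=(H_t,A_t,O_{t+1})$.

The agent summarizes its history by an \emph{aleatoric state} $S_t=\phi(H_t)$ in a finite set $\states$, computed by a recursion $S_{t+1}=f(S_t,A_t,O_{t+1})$. We discard states that are not of the form $\phi(h)$, since they are never visited. Rewards are $R_{t+1}=r(S_t,A_t,O_{t+1})\in[0,1]$. In bounds, $\states$ and $\actions$ stand for cardinalities.

\subsection{Policies and Performance}

A policy $\pi$ assigns a distribution over actions to each history. Write $\lambda_\pi(h,T)$ for its expected average reward over $T$ steps from history $h$, and let $\lambda_\pi=\liminf_{T\to\infty}\lambda_\pi(H_1,T)$. Its \emph{reward averaging time} is
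\[
\tau_\pi=\sup_{h,\,T\ge1}\ T\,\big|\lambda_\pi(h,T)-\lambda_\pi\big|.
\]
The agent's regret against $\pi$ is $\regret_\pi(T)=\E\big[\sum_{t=1}^T(\lambda_\pi-R_{t+1})\big]$.

Let $Q_*^\gamma(h,a)$ be the optimal action value under discount factor $\gamma$. The \emph{distortion} at a horizon $\sigma\ge1$, and its supremum over long horizons, are
\[
\Delta_\sigma=\sup_{a,\ \phi(h)=\phi(h')}\Big|Q_*^{1-1/\sigma}(h,a)-Q_*^{1-1/\sigma}(h',a)\Big|,
\qquad
\oD_\tau=\sup_{\sigma\ge\max\{\tau,1\}}\Delta_\sigma .
\]
Our bounds are vacuous unless $\tau_\pi$ and $\oD_{\tau_\pi}$ are finite, so we assume that they are.

\section{Contributions and Related Literature}

Our contribution is a new proof of the main theorem of \citet{dong2022simple}, which we recall as Theorem~\ref{thm:original}. We know of no other proof besides theirs. All references to that paper are to its arXiv version.

\subsection{Proof Technique}

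The original argument descends from \citet{jin2018q}, through its adaptations to average reward \citep{wei2020model} and to aggregated states \citep{dong2019aggregated}. It expands each estimate as a weighted sum of past targets, bounds its excess over $Q_*^\gamma$, and exchanges the order of a double sum using an infinite-series identity for the step sizes. This gives a bound on discounted regret, from which average reward is recovered by a separate argument.

We sum the update rule itself over the visits to each state-action pair. The sum telescopes and bounds the realized reward directly (Lemma~\ref{lem:pathwise}). This step involves no probability, no optimal value function and no distortion. It replaces the regret decomposition, the upper bound on the estimation error, the series identity and the conversion to average reward.

What remains is near-optimism (Lemma~\ref{lem:optimism}), which we prove by one induction through all epochs. The induction also settles two points that the original appendix passes over. First, that appendix analyzes a routine that caps state values, whereas the agent in the theorem caps its stored action values. The weighted-sum expansion is not exact for the latter. We handle the cap by comparing with the optimal values at \emph{half} the agent's horizon. Second, an epoch can inherit poor estimates from an earlier epoch in which concentration failed. We account for all such failures with one random variable of small mean.

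\subsection{Borrowed Ideas}

The step sizes, and the use of induction with the Azuma--Hoeffding inequality to prove optimism, are due to \citet{jin2018q}. Our telescoping sum exploits the same feature of the step sizes as their Lemma~4.1(c). \citet{wei2020model} used discounted optimistic $Q$-learning to obtain average-reward guarantees. That a distortion $\Delta$ costs only $\tau\Delta$ in optimism at horizon $\tau$ is an observation of \citet{dong2022simple}, and Lemma~\ref{lem:averaging} is one half of a lemma of theirs, reproved here for completeness.

The closest precedent for our overall plan is the analysis of optimistic value iteration by \citet{hong2024linear}. They solve the optimistic backup for the reward, telescope, and use optimism to bound the value estimates below by a constant. Their algorithm performs full backups in an estimated Markov model and forces its estimates to decrease over time. Lemma~\ref{lem:pathwise} carries this plan over to incremental updates, with no model and no monotonicity.

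\section{Value Functions}

It is convenient to work with the costs $C_t=1-R_{t+1}\in[0,1]$. For a horizon $\sigma\ge1$, let
\[
J^\sigma(h,a)=\sigma-Q_*^{1-1/\sigma}(h,a),\qquad J^\sigma(h)=\min_aJ^\sigma(h,a).
\]
These are the optimal expected costs under discount factor $1-1/\sigma$. They lie in $[0,\sigma]$, and they are nondecreasing in $\sigma$ because costs are nonnegative. Histories are the states of a countable Markov decision process with bounded costs, so the Bellman equation holds \citep[Section 6.2]{puterman1994}:
\begin{equation}\label{eq:bellman}
J^\sigma(H_t,A_t)=\E\big[C_t+(1-1/\sigma)J^\sigma(H_{t+1})\,\big|\,H_t,A_t\big].
\end{equation}
The reference policy enters the analysis through the following bound.

\begin{lemma}\label{lem:averaging}
For all $\pi$, $h$ and $\sigma\ge1$, we have $J^\sigma(h)\le\sigma(1-\lambda_\pi)+\tau_\pi$.
\end{lemma}

\section{Agent and Performance Analysis}

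\subsection{The Agent}

We study Algorithm~2 of \citet{dong2022simple}, with the schedules specified there. Let $T_0=1$ and $T_k=20\cdot2^{k-1}$ for $k\ge1$. \emph{Epoch} $k$ consists of the times $T_k\le t<T_{k+1}$, so it has length $T_k$ when $k\ge1$. Its horizon is $\tau_k=T_k^{1/5}$. Within epoch $k$ we write
\[
\tau=\tau_k,\quad \gamma=1-\frac1\tau,\quad \ell=\log(2T_k^2),\quad
\alpha_n=\frac{1+2\tau}{n+2\tau},\quad b_n=4\tau^{3/2}\sqrt{\ell/n}.
\]
Note that $\alpha_1=1$ and $\alpha_n\le\min\{1,3\tau/n\}$.

The agent keeps a table $Q(s,a)$, initially equal to $1$. At the start of each epoch $k\ge1$, it adds $\tau_k-\tau_{k-1}$ to every entry. At time $t$, it draws $A_t$ uniformly from the maximizers of $Q(S_t,\cdot)$. If this is the $n$th visit to $(S_t,A_t)$ in the current epoch, it then sets
\[
Q(S_t,A_t)\leftarrow\min\Big\{\tau,\ (1-\alpha_n)Q(S_t,A_t)+\alpha_n\big(R_{t+1}+\gamma\max_aQ(S_{t+1},a)+b_n\big)\Big\}.
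\]

Let $D_t=\tau-Q$ be the table of \emph{cost estimates} at the moment $A_t$ is chosen, and let $U_t(s)=\min_aD_t(s,a)$. Then $D_1=0$, and $U_t(S_t)=D_t(S_t,A_t)$ because actions are greedy. The increment between epochs leaves $\tau-Q$ unchanged. Hence, with $x^+=\max\{x,0\}$, the table evolves only through
\begin{equation}\label{eq:update}
D_{t+1}(S_t,A_t)=\big[(1-\alpha_n)D_t(S_t,A_t)+\alpha_nZ_t\big]^+,
\qquad Z_t=C_t+\gamma U_t(S_{t+1})-b_n .
\end{equation}
Since $1+\gamma\tau=\tau$, induction shows that $Z_t\le\tau_k$ in epoch $k$ and that
\begin{equation}\label{eq:range}
0\le D_t\le\tau_k\qquad\text{for all }t\le T_{k+1}.
\end{equation}

\subsection{Regret Bounds}

The theorem we set out to prove is the following.

\begin{theorem}[\citealp{dong2022simple}]\label{thm:original}
For all $\pi$ and $T\ge1$,
\[
\regret_\pi(T)\le\Big(120\sqrt{\states\actions\log(2T^2)}+5\tau_\pi\Big)T^{4/5}+3\oD_{\tau_\pi}T+\big(54\states\actions+18\log T\big)T^{1/5}+2\tau_\pi^5 .
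\]
\end{theorem}

It follows, by comparing terms, from the second bound of our next result.

\begin{theorem}\label{thm:main}
There is a random variable $K\ge0$ with $\E[K]\le\sqrt{\states\actions}$ such that, on every trajectory and for all $\pi$ and $T\ge1$,
\[
\sum_{t=1}^T(\lambda_\pi-R_{t+1})\le\Big(40\sqrt{\states\actions\log(2T^2)}+\tfrac92\tau_\pi+\tfrac32K+6\Big)T^{4/5}+\oD_{\tau_\pi}T+16\,\states\actions\,T^{1/5}.
\]
Consequently,
\[
\regret_\pi(T)\le\Big(50\sqrt{\states\actions\log(2T^2)}+5\tau_\pi\Big)T^{4/5}+\oD_{\tau_\pi}T+16\,\states\actions\,T^{1/5}.
\]
\end{theorem}

The theorem rests on two lemmas. The first gives a ceiling on the cost estimates, which is a floor on the value estimates.

\begin{lemma}\label{lem:optimism}
There is a random variable $K\ge0$ with $\E[K]\le\sqrt{\states\actions}$ such that, for all $\pi$, all $k\ge2$ and all $t$ in epoch $k$,
\[
U_t(S_t)\le\tau_k\big(1-\lambda_\pi+\oD_{\tau_\pi}\big)+3\tau_\pi+2+K .
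\]
\end{lemma}

The second turns a ceiling on the estimates into a ceiling on the realized cost. It holds for every sequence of observations.

\begin{lemma}\label{lem:pathwise}
Let $I$ consist of the first $m\ge1$ times of an epoch $k\ge1$. If $U_t(S_t)\le M$ for all $t\in I$, then
\[
\sum_{t\in I}C_t\le\frac{mM}{\tau_k}+16\sqrt{\states\actions\log(2T_k^2)}\;T_k^{4/5}+2\,\states\actions\,T_k^{1/5}.
\]
\end{lemma}

Together they say that the cost per step is at most $1-\lambda_\pi+\oD_{\tau_\pi}$, up to terms of order $1/\tau_k$. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Closing Remarks}

Since $K$ is finite almost surely, Theorem~\ref{thm:main} also controls the rewards along a single stream of experience. With probability one, $\liminf_T\frac1T\sum_{t\le T}R_{t+1}\ge\lambda_\pi-\oD_{\tau_\pi}$ for every $\pi$ with $\tau_\pi<\infty$.

The coefficient of the distortion cannot be reduced by any agent. Take one aleatoric state and a hidden sequence of actions $x_1,x_2,\dots$, and let $O_{t+1}=R_{t+1}=\mathbf 1\{A_t=x_t\}$. The policy $\pi$ that plays this sequence has $\lambda_\pi=1$ and $\tau_\pi=0$. Optimal action values at horizon $\sigma$ equal $\sigma$ or $\sigma-1$, so $\oD_{\tau_\pi}\le1$. Averaged over independent uniform choices of the $x_t$, the regret of any agent is $(1-1/\actions)T$. A bound $c\,\oD_{\tau_\pi}T+o(T)$, with a remainder that depends only on $T$, $\states$, $\actions$ and $\tau_\pi$, therefore requires $c\ge1-1/\actions$. As $\actions$ is arbitrary, no universal coefficient below one is possible.

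Our analysis does not improve the exponent $4/5$. That exponent comes from the schedule of horizons and bonuses, which we have left unchanged.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:averaging}}

Follow $\pi$ from $h$, and let $1-\lambda_\pi+x_j$ be the expected cost after $j=0,1,\dots$ steps. By the definition of $\tau_\pi$, every partial sum of the $x_j$ is at most $\tau_\pi$. With $g=1-1/\sigma$,
\[
J^\sigma(h)-\sigma(1-\lambda_\pi)\le\sum_{j\ge0}g^jx_j=(1-g)\sum_{j\ge0}g^j\sum_{i\le j}x_i\le\tau_\pi. \tag*{$\square$}
\]

\subsection{Near-Optimism: Proof of Lemma \ref{lem:optimism}}

For $k\ge2$ we have $\tau_k>2$, so we may define
\[
J_k=J^{\tau_k/2},\qquad \oJ_k(s,a)=\sup_{h:\,\phi(h)=s}J_k(h,a).
\]

\paragraph{Concentration.}
Fix an epoch $k\ge2$ and a pair $(s,a)$. If the $n$th visit to this pair in the epoch occurs at time $t$, set
\[
y_n=C_t+(1-2/\tau)J_k(H_{t+1})\in[0,\tau/2].
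\]
If there is no $n$th visit, set $y_n=0$. Average these numbers with the agent's step sizes:
\[
Y_0=0,\qquad Y_n=(1-\alpha_n)Y_{n-1}+\alpha_ny_n .
\]
Call the epoch \emph{bad} if $Y_n>\oJ_k(s,a)+b_n$ for some pair $(s,a)$ and some $n\le T_k$. Let $K$ be the sum of $\tau_k$ over all bad epochs $k\ge2$.

We bound $\E[K]$ with the Azuma--Hoeffding inequality \citep{hoeffding1963,azuma1967}. It states that if $|X_i|\le c_i$ and $\E[X_i|X_1,\dots,X_{i-1}]\le0$, then $\Prob(\sum_{i\le n}X_i\ge x)\le\exp(-x^2/(2\sum_{i\le n}c_i^2))$ for $x>0$.

The pair $(H_t,A_t)$ determines whether the $i$th visit occurs at time $t$ and, if it does, determines $y_1,\dots,y_{i-1}$. So \eqref{eq:bellman} and $\oJ_k\ge0$ give $\E[y_i|y_1,\dots,y_{i-1}]\le\oJ_k(s,a)$. Also $Y_n=\sum_{i\le n}w_iy_i$, where the weights $w_i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$ sum to one. They increase with $i$, since $w_{i-1}/w_i=(i-1)/(i-1+2\tau)$. Thus $\sum_iw_i^2\le w_n=\alpha_n\le3\tau/n$. Taking $X_i=w_i(y_i-\oJ_k(s,a))$ and $c_i=w_i\tau/2$, we get
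\[
\Prob\big(Y_n>\oJ_k(s,a)+b_n\big)\le\exp\Big(-\frac{2nb_n^2}{3\tau^3}\Big)=e^{-32\ell/3}\le T_k^{-5}.
\]
By a union bound, epoch $k$ is bad with probability at most $\min\{1,\states\actions\,T_k^{-4}\}\le\sqrt{\states\actions}\,T_k^{-2}$. Hence $\E[K]\le\sqrt{\states\actions}\sum_{k\ge2}T_k^{-1}\le\sqrt{\states\actions}$.

\paragraph{Induction.}
Fix a trajectory and a policy $\pi$. Write $\Delta=\oD_{\tau_\pi}$ and
\[
B_k=\tau_k\Big(\frac{1-\lambda_\pi}{2}+\Delta\Big)+2\tau_\pi+2+K .
\]
We claim that, for $k\ge2$ and $T_k\le t\le T_{k+1}$,
\begin{equation}\label{eq:claim}
D_t(\phi(h),a)\le J_k(h,a)+B_k\qquad\text{for all }h,a .
\end{equation}
Minimizing over $a$ gives $U_t(\phi(h))\le J_k(h)+B_k$, and Lemma~\ref{lem:averaging} gives
\begin{equation}\label{eq:J}
J_k(h)\le\tau_k(1-\lambda_\pi)/2+\tau_\pi\le B_k-\tau_k\Delta-1 .
\end{equation}
So the claim, with $h=H_t$ and the first inequality in \eqref{eq:J}, implies the lemma.

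We prove \eqref{eq:claim} by induction on $k$ and $t$. At $t=T_2$ it holds because $D_t\le\tau_1<2$. At $t=T_k$ with $k>2$ it is inherited from epoch $k-1$, because $J_k$ and $B_k$ are nondecreasing in $k$. If epoch $k$ is bad or $\tau_k\le2\tau_\pi$, then \eqref{eq:range} gives $D_t\le\tau_k\le B_k$ for all $t\le T_{k+1}$, and there is nothing more to prove.

Suppose then that epoch $k$ is not bad and that $\tau_k/2>\tau_\pi$, so that $\Delta_{\tau_k/2}\le\Delta$. Drop the subscript $k$. Assume \eqref{eq:claim} from the start of the epoch through time $t$, and let $t$ be the $n$th visit to $(s,a)$. Only this entry changes, so only this entry needs to be checked. If the $i$th visit occurred at time $t'\le t$, then \eqref{eq:claim} and \eqref{eq:J} give
\[
Z_{t'}\le C_{t'}+\gamma J(H_{t'+1})+\gamma B-b_i
=y_i+\frac{J(H_{t'+1})}{\tau}+\gamma B-b_i
\le y_i+B-\Delta-b_i .
\]
Put $e_i=(B-\Delta-b_i)^+$, which is nonnegative and nondecreasing in $i$. The entry after its $i$th update is at most $Y_i+e_i$. For $i=1$ this holds because $\alpha_1=1$. For $i>1$ it follows from \eqref{eq:update}, since
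\[
(1-\alpha_i)(Y_{i-1}+e_{i-1})+\alpha_i(y_i+e_i)\le Y_i+e_i
\]
and the right-hand side is nonnegative. Therefore
\[
D_{t+1}(s,a)\le\max\{Y_n,\ Y_n-b_n-\Delta+B\}.
\]
The first term is at most $B$, because \eqref{eq:J} gives $y_i\le B$ for every $i$. (This is where the half horizon is needed.) Since the epoch is not bad, the second term is at most $\oJ(s,a)-\Delta+B$. Both are at most $J(h,a)+B$ whenever $\phi(h)=s$. This proves \eqref{eq:claim} at time $t+1$. \hfill$\square$

\subsection{From Estimates to Realized Cost: Proof of Lemma \ref{lem:pathwise}}

Fix a pair that is visited $N\ge1$ times during $I$. Let $u_n\in[0,M]$ and $z_n$ be the values of $U_t(S_t)$ and $Z_t$ at its $n$th visit. Since actions are greedy, $u_n$ is the entry of this pair just before its $n$th update. For $n<N$, \eqref{eq:update} thus gives $u_{n+1}\ge(1-\alpha_n)u_n+\alpha_nz_n$. Multiplying by $n+2\tau$, we obtain
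\[
(1+2\tau)z_n\le2\tau u_{n+1}+\big[nu_{n+1}-(n-1)u_n\big].
\]
Summed over $n<N$, the brackets telescope to $(N-1)u_N\le(N-1)M$. Hence
\[
\sum_{n=1}^{N-1}z_n\le\sum_{n=2}^N\Big(u_n+\frac{M-u_n}{1+2\tau}\Big)
\le\sum_{n=2}^N\Big(u_n+\frac{M-u_n}{\tau}\Big)
\le\sum_{n=1}^N\Big(\gamma u_n+\frac M\tau\Big).
\]
Add $z_N\le\tau$ and sum over the pairs. Writing $n(t)$ for the visit count used at time $t$, we find
\begin{equation}\label{eq:summed}
\sum_{t\in I}C_t\le\frac{mM}{\tau}+\states\actions\,\tau+\sum_{t\in I}b_{n(t)}+\gamma\sum_{t\in I}\big(U_t(S_t)-U_t(S_{t+1})\big).
\end{equation}

The last sum nearly telescopes as well. By \eqref{eq:update}, an update raises an entry by at most $\alpha_n\tau\le\tau\sqrt{3\tau/n}\le b_n$. So $U_{t+1}(S_{t+1})\le U_t(S_{t+1})+b_{n(t)}$, and by \eqref{eq:range} the last term of \eqref{eq:summed} is at most $\tau+\sum_{t\in I}b_{n(t)}$. Finally, $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and the Cauchy--Schwarz inequality give
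\[
\sum_{t\in I}b_{n(t)}\le8\tau^{3/2}\sqrt{\ell\,\states\actions\,m}\le8\sqrt{\states\actions\,\ell}\;T_k^{4/5}.
\]
Substituting in \eqref{eq:summed}, and using $\states\actions+1\le2\,\states\actions$, proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

The times $t<T_2=40$ contribute at most $\min\{T,39\}\le3T^{4/5}$. For $k\ge2$ with $T_k\le T$, let $m_k$ be the number of times $t\le T$ in epoch $k$. Apply Lemma~\ref{lem:pathwise} with the ceiling from Lemma~\ref{lem:optimism}. As $\lambda_\pi-R_{t+1}=C_t-(1-\lambda_\pi)$, the epoch contributes at most
\[
m_k\oD_{\tau_\pi}+(3\tau_\pi+2+K)\frac{m_k}{\tau_k}+16\sqrt{\states\actions\log(2T^2)}\;T_k^{4/5}+2\,\states\actions\,T_k^{1/5}.
\]
We have $T_k>t/2$ for $t$ in epoch $k$, and the $T_k$ double. Summing over these epochs,
\[
\sum_k\frac{m_k}{\tau_k}\le\sum_{t=1}^T\Big(\frac2t\Big)^{1/5}\le\frac32T^{4/5},
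\qquad
\sum_kT_k^{4/5}\le\frac{T^{4/5}}{1-2^{-4/5}}\le\frac52T^{4/5},
\qquad
\sum_kT_k^{1/5}\le\frac{T^{1/5}}{1-2^{-1/5}}\le8T^{1/5}.
\]
This gives the first bound. The second follows by taking expectations, since
\[
\tfrac32\E[K]+6\le\tfrac{15}{2}\sqrt{\states\actions}\le10\sqrt{\states\actions\log(2T^2)}. \tag*{$\square$}
\]

\end{document}
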